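# Cost of approaching the Fisher-information bound for cyclic excess demons in Gaussian and bistable Langevin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite overdamped Langevin system, an excess or housekeeping demon removes apparent entropy from a subsystem at a rate of at most one quarter of the conditional Fisher information. We ask how far this bound can be improved when the dissipation is also known. For Gaussian states, we derive an explicit finite-time correction to the excess bound. As a consequence, a Gaussian cycle whose yield is within a fraction $\varepsilon$ of the bound has a ratio of excess entropy production to yield that diverges as $\varepsilon\to0$. The least ratio is of order $\ln^2(1/\varepsilon)$ in every fixed dimension, and it equals $(1+o(1))[\log_2(1/\varepsilon)]^2$ for two scalar subsystems. Uniformly in the dimension, we prove a logarithmic lower bound, and a squared-logarithmic one if the canonical correlations stay away from one. The divergence does not extend to all demons: an explicit conservative cycle with a bistable memory approaches the bound with a ratio tending to one, and so does a Gaussian housekeeping demon.

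## I. Introduction

A subsystem that is correlated with another one can appear to violate the second law of thermodynamics. In bipartite Markovian dynamics, information flow accounts for the apparent violation [1,2]. Maekawa *et al.* [3] split this flow into two parts. The excess part is carried by the conservative force that generates the evolution of the distribution, and the housekeeping part is carried by the remaining circulation. Each part supports its own kind of Maxwell's demon.

Ito *et al.* [4] developed this decomposition for overdamped Langevin systems. Building on Matsumoto, Sasa and Dechant [5], they showed that both demons obey the same bound: the apparent entropy of a subsystem decreases at a rate of at most one quarter of the conditional Fisher information. Cho and Jeong [6] sharpened the underlying inequality by removing the marginal current. These results apply the Cauchy–Schwarz inequality at a single instant. At a single instant, however, a conservative force can attain the bound for any distribution. An improvement that separates the two demons must therefore account for how the correlations are renewed.

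Optimal transport gives the least partial entropy production of a single measurement or feedback step [7–9], and the optimal protocols generally need nonconservative forces [8]. Periodic driving has been compared with steady driving at equal average currents [10], and Gaussian two-temperature engines have been optimized by an isoperimetric method [11]. To our knowledge, the cost of saturating the Fisher bound in a cycle has not been determined.

We consider demons that deliver at least a fraction $1-\varepsilon$ of this bound, and obtain the following picture.

| Demon | Least dissipation per unit yield as $\varepsilon\to0$ |
|---|---|
| Gaussian excess cycle, two scalar subsystems | $(1+o(1))[\log_2(1/\varepsilon)]^2$ |
| Gaussian excess cycle, any fixed dimensions | of order $\ln^2(1/\varepsilon)$ |
| Gaussian excess cycle, unrestricted dimensions | at least $(1-o(1))\ln(1/\varepsilon)$ |
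| Excess cycle, bistable memory allowed | $1+o(1)$ |
| Gaussian housekeeping steady state | arbitrarily close to $1$, even at $\varepsilon=0$ |

The intuition is as follows. A reciprocal coupling disturbs the measured system unless the memory is much narrower than that system. Efficient feedback needs a wide memory. The record must therefore be amplified over a logarithmic range of order $\ln(1/\varepsilon)$ before noise erases it, and the cost is quadratic in this range. A barrier in the memory suppresses the erasure and removes the cost.

Section II reviews the decomposition and the Fisher bound. Section III contains the lower bounds, and Sec. IV contains the matching protocols. Section V discusses what remains open. The matrix estimates are proved in the Appendices.

## II. Review of the excess demon

### A. Setup

Let $z=(x,y)\in\mathbb R^{d^{\rm X}}\times\mathbb R^{d^{\rm Y}}$ obey an overdamped Langevin equation with a constant block-diagonal diffusion matrix. A linear change of coordinates within each subsystem turns this matrix into the identity and preserves the thermodynamic quantities below. With $k_{\rm B}T=1$, we then have
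$$dz=F_t(z)\,dt+\sqrt2\,dW,\qquad \partial_tp_t=-\nabla\cdot(p_tf_t),\qquad f_t=F_t-\nabla\ln p_t .$$
As in Ref. [4], densities are smooth and decay fast enough for integration by parts.

The excess force $v=(v^{\rm X},v^{\rm Y})$ is the gradient field satisfying $\partial_tp=-\nabla\cdot(pv)$. It equals $f$ when $F$ is conservative. We write $i=\ln[p/(p^{\rm X}p^{\rm Y})]$, so that $I=\mathbb E[i]$ is the mutual information. Reference [4] defines
$$\dot\Sigma^{\rm ex;X}=\mathbb E|v^{\rm X}|^2,\qquad \dot I^{\rm ex;X}=\mathbb E[v^{\rm X}\cdot\nabla_xi],\qquad \sigma^{\rm ex;X}=\dot\Sigma^{\rm ex;X}+\dot I^{\rm ex;X},$$
and likewise for Y. These are the partial excess entropy production rate, the excess information flow and the apparent excess entropy change rate. The two flows add up to $\dot I$. The memory Y acts as an excess demon when $\sigma^{\rm ex;X}<0$.

We abbreviate $j=-\dot I^{\rm ex;X}$ and $\dot\Sigma^{\rm ex}=\dot\Sigma^{\rm ex;X}+\dot\Sigma^{\rm ex;Y}$.

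### B. Fisher-information bound

Let $\mathcal I=\mathbb E|\nabla_xi|^2$ be the conditional Fisher information, and set
$$\bar v=\mathbb E[v^{\rm X}\mid x],\qquad \delta=\mathbb E\left|v^{\rm X}-\bar v+\tfrac12\nabla_xi\right|^2 .$$
Since $\mathbb E[\nabla_xi\mid x]=0$, we have
$$\sigma^{\rm ex;X}=\mathbb E|\bar v|^2-\tfrac14\mathcal I+\delta,\qquad j\ge\tfrac12\mathcal I-\sqrt{\delta\,\mathcal I}. \tag{1}$$
For a time interval $[0,\tau]$, define
$$Q=-\int\sigma^{\rm ex;X}dt,\qquad \Phi=\frac14\int\mathcal I\,dt,\qquad \Delta=\int\delta\,dt .$$
Let $\Sigma_{\rm X}$, $\Sigma_{\rm Y}$ and $\Sigma$ be the time integrals of $\dot\Sigma^{\rm ex;X}$, $\dot\Sigma^{\rm ex;Y}$ and $\dot\Sigma^{\rm ex}$. The total entropy production is at least $\Sigma$, with equality for conservative forces.

The field $\bar v$ transports the marginal $p^{\rm X}$. The Benamou–Brenier formula for the $2$-Wasserstein distance $\mathcal W_2$ therefore gives
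$$Q\le\Phi-\frac{\mathcal W_2(p_0^{\rm X},p_\tau^{\rm X})^2}{\tau}-\Delta. \tag{2}$$
The finite-time Fisher bound of Ref. [4] follows by dropping $\Delta\ge0$. Our task is to bound $\Delta$ from below.

### C. Cycles

A process is a cycle if $p_\tau=p_0$. Its yield $Q$ is then the excess heat absorbed by X. We call it an **$\varepsilon$-cycle** if
$$Q\ge(1-\varepsilon)\Phi>0 .$$
Such a cycle delivers nearly the maximum power that its instantaneous states allow. Throughout, $L=\ln(1/\varepsilon)$. By Eq. (1), every $\varepsilon$-cycle satisfies
$$Q\le\Phi,\qquad\Delta\le\varepsilon\Phi,\qquad \int j\,dt\ge2(1-\sqrt\varepsilon)\,\Phi. \tag{3}$$

### D. Gaussian states

We call a process Gaussian if every $p_t$ is a nondegenerate Gaussian whose mean and covariance $V$ are continuous and piecewise $C^1$ in time. This covers linear forces, conservative or not, acting on a Gaussian initial state. The excess force is affine, and its Jacobian $K$ is symmetric:
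$$V=\begin{pmatrix}A&\Gamma\\ \Gamma^\top&B\end{pmatrix},\qquad K=\begin{pmatrix}K_{\rm X}&G\\ G^\top&K_{\rm Y}\end{pmatrix},\qquad \dot V=KV+VK .$$
Set $B_0=B-\Gamma^\top A^{-1}\Gamma$ and $M=A^{-1}\Gamma B_0^{-1}$. The lower block row of $V^{-1}$ is $(-M^\top,\;B_0^{-1})$.

The residual $n=y-\mathbb E[y\mid x]$ has covariance $B_0$, and it satisfies $\nabla_xi=Mn$ and $v^{\rm X}-\bar v=Gn$. Hence
$$j=-\operatorname{tr}(G^\top A^{-1}\Gamma),\qquad \delta=\big\|(G+\tfrac12M)B_0^{1/2}\big\|^2, \tag{4}$$
where $\|\cdot\|$ is the Frobenius norm.

## III. Main results

### A. Correction to the Fisher bound for Gaussian states

Let $\rho_{\max}<1$ be the largest canonical correlation between $x$ and $y$ during the process, and define
$$c=\min\{4d^{\rm X}d^{\rm Y},\;-\ln(1-\rho_{\max}^2)\}. \tag{5}$$
If $d^{\rm X}=1$, the first entry may be replaced by $4$.

**Result 1.** *For a Gaussian process, let $J=\int_0^\tau j\,dt-I_{t=0}$. For a Gaussian cycle, we may instead take $J=\int_0^\tau j\,dt$. If $J>0$, then*
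$$\Delta\ge\frac{8J^2}{\Sigma_{\rm X}}\exp\left[-4-\min\left\{\sqrt{\frac{2c\,\Sigma_{\rm Y}}{J}},\;4+\frac{2\Sigma_{\rm Y}}{J}\right\}\right]. \tag{6}$$

Thus Eq. (2) strictly improves the Fisher bound as soon as X consumes more information than was initially stored.

To derive Eq. (6), we add the time derivative of a state function to $j$. For each $\kappa=e^\xi>0$, the Appendices construct two scalars $\Psi_\xi,\ell_\xi$ and a $d^{\rm X}\times d^{\rm Y}$ matrix $Z_\xi$. They depend smoothly on $(V,\xi)$ and have the following properties:
$$0\le\Psi_\xi\le I,\qquad \ell_\xi\ge0,\qquad \mu_\xi:=-\partial_\xi\ell_\xi\ge0, \tag{7}$$
$$j+\dot\Psi_\xi\le-\frac{\ell_\xi}2+\sqrt{\frac{\delta\,\ell_\xi}{\kappa}}+\sqrt{\kappa\mu_\xi}\left(\sqrt{\dot\Sigma^{\rm ex;X}}+\sqrt{\mathbb E|Z_\xi v^{\rm Y}|^2}\right), \tag{8}$$
$$\kappa Z_\xi^\top Z_\xi\le1,\qquad \int_{-\infty}^{\infty}\kappa Z_\xi^\top Z_\xi\,d\xi\le c . \tag{9}$$
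In matrix inequalities, a scalar stands for a multiple of the identity. Informally, $\Psi_\xi$ measures the information that has already been amplified beyond the variance ratio $B/A=\kappa$.

Choose an interval $[\xi_0,\xi_1]$ of length $\Lambda>0$, and let $h=(\xi-\xi_0)^2/\Lambda^2$. Its derivative $h'$ is a probability density on this interval, with
$$h'=\frac{2\sqrt h}{\Lambda},\qquad \int h'e^{-\xi}d\xi\le\frac{2e^{-\xi_0}}{\Lambda^2}.$$
Write $\bar\Psi=\int h'\Psi_\xi\,d\xi$ and $\bar\ell=\int h'\ell_\xi\,d\xi$. Integration by parts gives $\int h\mu_\xi\,d\xi\le\bar\ell$.

We average Eq. (8) with the weight $h'$ and apply the Cauchy–Schwarz inequality to each square root. Using Eq. (9), we obtain
$$j+\frac{d\bar\Psi}{dt}\le-\frac{\bar\ell}2+\frac{2\sqrt{\bar\ell}}{\Lambda}\,\Omega\le\frac{2\Omega^2}{\Lambda^2},$$
where
$$\Omega=\sqrt{\tfrac12e^{-\xi_0}\delta}+\sqrt{e^{\xi_1}\dot\Sigma^{\rm ex;X}}+\sqrt{\min\{c,\Lambda\}\,\dot\Sigma^{\rm ex;Y}} .$$
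The time integral of the left-hand side is at least $J$. Indeed, $0\le\bar\Psi\le I$, and in a cycle $\bar\Psi$ returns to its initial value. Minkowski's inequality then yields
$$\Lambda\le\sqrt{\frac{e^{-\xi_0}\Delta}{J}}+\sqrt{\frac{2e^{\xi_1}\Sigma_{\rm X}}{J}}+\sqrt{\frac{2\min\{c,\Lambda\}\,\Sigma_{\rm Y}}{J}} .$$

Letting $\xi_0\to-\infty$ shows that $\Delta>0$. Also $\Sigma_{\rm X}>0$, because $J>0$. We now choose $e^{\xi_0}=\Delta/(4J)$ and $e^{\xi_1}=2J/\Sigma_{\rm X}$. If $\xi_1\le\xi_0$, then $\Delta\ge8J^2/\Sigma_{\rm X}$ and Eq. (6) holds. Otherwise,
$$\Lambda=\ln\frac{8J^2}{\Delta\,\Sigma_{\rm X}}\le4+\sqrt{\frac{2\min\{c,\Lambda\}\,\Sigma_{\rm Y}}{J}} .$$
Since $\sqrt{2\Lambda\Sigma_{\rm Y}/J}\le\Lambda/2+\Sigma_{\rm Y}/J$, it follows that
$$\Lambda\le4+\sqrt{2c\,\Sigma_{\rm Y}/J},\qquad\Lambda\le8+2\Sigma_{\rm Y}/J. \tag{10}$$
These two inequalities are Eq. (6).

### B. Divergence of the dissipation

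**Result 2.** *Every Gaussian $\varepsilon$-cycle with $\varepsilon\le1/3$ satisfies*
$$\frac{\Sigma}{Q}\ge\frac{\Sigma_{\rm Y}}{Q}\ge(1-\sqrt\varepsilon)\max\left\{\frac{(L-1)^2}{c},\;L-5\right\}. \tag{11}$$

To see this, note that $J=Q+\Sigma_{\rm X}$ in a cycle, so $J^2\ge4Q\Sigma_{\rm X}$. Equation (3) then gives
$$\Lambda\ge\ln\frac{32(1-\varepsilon)}{\varepsilon}\ge L+3,\qquad J\ge2(1-\sqrt\varepsilon)\,Q .$$
Substituting these inequalities into Eq. (10) proves Eq. (11).

The second entry in Eq. (11) contains no parameter of the system. The divergence therefore cannot be avoided by enlarging a Gaussian memory.

### C. Sharp constant for scalar subsystems

**Result 3.** *For $d^{\rm X}=d^{\rm Y}=1$, the infimum over Gaussian $\varepsilon$-cycles satisfies*
$$\inf\frac\Sigma Q=(1+o(1))\left[\log_2\frac1\varepsilon\right]^2\qquad(\varepsilon\to0). \tag{12}$$

We prove the lower bound here and the upper bound in Sec. IV B.

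Let $\rho$ be the correlation coefficient, and write $m=\rho^2/(1-\rho^2)$, $r=B/A$ and $u=\ln r$. The two excess information flows are $G\Gamma/A$ and $G\Gamma/B$. Moreover, $\dot\Sigma^{\rm ex}\ge(d_t\sqrt A)^2+(d_t\sqrt B)^2$. Consequently,
$$\mathcal I=\frac mA,\qquad I=\frac{\ln(1+m)}2\le\frac{\sqrt m}2,\qquad \dot I=-\frac{1+r}{r}\,j,\qquad \frac{|\dot u|}{1+r}\le2\sqrt{\frac{\dot\Sigma^{\rm ex}}{B}}. \tag{13}$$

For small $\varepsilon$, set
$$u_0=\ln(\varepsilon L^2),\qquad u_1=-4\ln L,\qquad\gamma=\frac{(\ln2)^2}{(u_1-u_0)^2}.$$
We use a function of Hopf–Lax type,
$$\psi(u,I)=\frac12\sup_{s>0}\left[-\ln(1-\rho^2e^{-s})-\frac{\gamma\,(u_1-u)_+^2}{s}\right],\qquad\rho^2=1-e^{-2I}. \tag{14}$$
It satisfies $0\le\psi\le I$, with $\psi=I$ for $u\ge u_1$.

It also satisfies $\psi=0$ for $u\le u_0$. This follows by taking $w=e^{-s}$ in the inequality $\ln w\,\ln(1-w)\le(\ln2)^2$. To check this inequality, note that its left-hand side is symmetric about $w=1/2$. Its derivative has the sign of $(1-w)\ln(1-w)-w\ln w$, which is concave on $[0,1/2]$ and vanishes at both ends.

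The function $\psi$ is locally Lipschitz. Each function under the supremum, with the factor $1/2$, is $1$-Lipschitz in $I$. If $(u_1-u)_+$ increases by $\zeta$, replacing $s$ by $s+\zeta$ shows that $\psi$ decreases by at most $(m+\gamma)\zeta/2$.

We claim that, at almost every time,
$$\dot\psi=\chi\dot I+\nu\dot u,\qquad0\le\chi\le1,\qquad\nu^2\le\gamma\chi m,\qquad\chi=0\ \text{ if }u\le u_0. \tag{15}$$
There are three cases.

- If $\psi=0$, then $\psi$ is at a minimum, and we take $(\chi,\nu)=(0,0)$.
- If $\psi=I>0$, then $I-\psi$ is at a minimum, and we take $(\chi,\nu)=(1,0)$.
- Otherwise the supremum is attained at some $s\in(0,\infty)$, where $m_s:=\rho^2/(e^s-\rho^2)=\gamma(u_1-u)^2/s^2$. The function with this fixed $s$ touches $\psi$ from below. Differentiating it gives $\chi=m_s/m$ and $\nu=\sqrt{\gamma m_s}$.

Now define the state function $\Psi=I-(I-\psi)/(1+r)$. Equations (13) and (15) give
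$$j+\dot\Psi=-\frac{\chi j}{r}+\frac{\nu\dot u}{1+r}+\frac{(I-\psi)\,r\dot u}{(1+r)^2}. \tag{16}$$
By Eq. (1), $-j\le-(1-L^{-1})\mathcal I/2+L\delta/2$. The first two terms of Eq. (16) are therefore at most
$$-(1-L^{-1})\frac{\chi m}{2B}+2\sqrt{\frac{\gamma\chi m\,\dot\Sigma^{\rm ex}}{B}}+\frac{Le^{-u_0}\delta}{2}\le\frac{2\gamma\,\dot\Sigma^{\rm ex}}{1-L^{-1}}+\frac{\delta}{2\varepsilon L}.$$
The last term of Eq. (16) vanishes unless $r<L^{-4}$. By Eq. (13), it is at most $L^{-2}(\mathcal I\,\dot\Sigma^{\rm ex})^{1/2}$.

We integrate over the cycle, using Eq. (3) and $2L^{-2}\sqrt{\Phi\Sigma}\le\Phi/L+\Sigma/L^3$. The result is
$$\left(2-2\sqrt\varepsilon-\frac{3}{2L}\right)\Phi\le\left(\frac{2\gamma}{1-L^{-1}}+\frac1{L^3}\right)\Sigma .$$
Since $Q\le\Phi$ and $\gamma=(1+o(1))(\ln2)^2/L^2$, this is the lower bound in Eq. (12).

## IV. Examples

### A. A solvable four-stroke cycle

Let $\pi^{\rm X}$ and $\pi^{\rm Y}$ be probability densities on $\mathbb R$. Write $\mathcal L_{\rm X}g=\partial_x(\pi^{\rm X}\partial_xg)/\pi^{\rm X}$, and similarly for Y. Suppose that, for $\theta>0$, the positive densities $\pi^{\rm X}\pi^{\rm Y}g_\theta$ have marginals $\pi^{\rm X},\pi^{\rm Y}$ and satisfy
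$$\mathcal L_{\rm X}g_\theta=\partial_\theta g_\theta,\qquad\mathcal L_{\rm Y}g_\theta=\lambda\,\partial_\theta g_\theta \tag{17}$$
for some $\lambda>0$. Two such families are given below.

For time-dependent parameters $a$, $\theta$ and $b=\sqrt\lambda\,\beta$, take
$$p(x,y)=b^{-1}\pi^{\rm X}(x)\,\pi^{\rm Y}(y/b)\,g_\theta(x,y/b),\qquad v=\nabla\left(-a\,i+\frac{\dot b}{2b}y^2\right). \tag{18}$$
The first term in $v$ generates the marginal-preserving gradient flow of the mutual information (compare Ref. [12]), and the second dilates the memory. The force $F=v+\nabla\ln p$ is conservative.

By Eq. (17), the continuity equation reduces to
$$\dot\theta=a(1+\beta^{-2}).$$
Integration by parts gives $\mathcal I=-dI/d\theta$ and $\mathbb E|\partial_yi|^2=\mathcal I/\beta^2$, where $I$ and $\mathcal I$ depend only on $\theta$. With $\omega=\lambda\int y^2\pi^{\rm Y}dy$, we obtain
$$\bar v=0,\qquad\delta=(a-\tfrac12)^2\,\mathcal I,\qquad\dot\Sigma^{\rm ex}=-a\dot I+\omega\dot\beta^2. \tag{19}$$
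In both families, $\omega$ is bounded and $\mathcal I(\theta)\le e^{-2\theta}/(1-e^{-\theta})$.

Fix $\theta_0>0$ and $s>0$; the error terms below may depend on these two numbers. Let $\beta_0=\sqrt\varepsilon/L$ and $\beta_1=L^{1/4}$. The cycle starts from $(\theta,\beta)=(L,\beta_0)$.

1. **Measurement.** At $\beta=\beta_0$, raise $e^{-\theta}$ linearly to $e^{-\theta_0}$ in the time $t_1=\varepsilon/L$. Here $|a|\le\beta_0^2|\dot\theta|$ and $\dot\theta^2\mathcal I=O(t_1^{-2})$. This stroke adds $O(\varepsilon/L)$ to $\Phi$ and $\Delta$, and $O(\beta_0^2/t_1)=O(1/L)$ to $\Sigma$.

2. **Amplification.** Set $a=1/2$, and raise $\beta$ to $\beta_1$ according to $\dot\beta=k/\beta$, where $k=s^{-1}\ln(\beta_1/\beta_0)$. The duration is at most $\beta_1^2/(2k)=o(1)$, and $\int\beta^{-2}dt=s$. Thus $\theta$ ends at $\theta_0+s/2+o(1)$, and $\int\dot\beta^2dt=k^2s=(1+o(1))L^2/(4s)$.

3. **Feedback.** Keep $a=1/2$ and $\beta=\beta_1$ until $\theta=L$. This stroke adds $I(\theta_0+s/2)/2+o(1)$ to $\Phi$.

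4. **Reset.** Set $a=0$, and lower $\beta$ linearly to $\beta_0$ in the time $L$. This stroke adds $O(L\varepsilon^2)$ to $\Phi$ and $\Delta$, and $O(L^{-1/2})$ to $\Sigma$.

In strokes 2 and 3, $\delta$ vanishes and $\int(-a\dot I)\,dt=I(\theta_0)/2+o(1)$. Altogether, $\Phi-Q=\Delta=o(\varepsilon)$ and
$$Q=\frac{I(\theta_0+s/2)}2+o(1),\qquad\Sigma=\frac{I(\theta_0)}2+(1+o(1))\frac{\omega L^2}{4s}+o(1). \tag{20}$$
In both families, $I(\theta_0+s/2)$ stays bounded away from zero. The protocol is therefore an $\varepsilon$-cycle for small $\varepsilon$.

### B. Gaussian case

Let $\pi^{\rm X}\pi^{\rm Y}g_\theta$ be the bivariate standard normal density with correlation $e^{-\theta}$. Then $g_\theta$ is the Mehler kernel, which satisfies Eq. (17) with $\lambda=1$, and $\omega=1$. The force is linear, with a temporarily inverted potential during the amplification.

Since $2I(\theta)=-\ln(1-e^{-2\theta})$, Eq. (20) gives
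$$\frac\Sigma Q=\frac{(1+o(1))\,L^2}{-s\ln(1-e^{-2\theta_0-s})}. \tag{21}$$
Taking $s=\ln2$, and then $\theta_0$ arbitrarily small, completes the proof of Result 3.

Adding independent coordinates at equilibrium changes none of these quantities. Equations (11) and (21) therefore show that the least ratio $\Sigma/Q$ is of order $L^2$ in each of the following classes of Gaussian $\varepsilon$-cycles:

- fixed $d^{\rm X}$ and $d^{\rm Y}$;
- $d^{\rm X}=1$ and arbitrary $d^{\rm Y}$;
- arbitrary dimensions, with $\rho_{\max}$ at most a fixed number in $(0,1)$.

### C. Bistable memory

**Result 4.** *For $d^{\rm X}=d^{\rm Y}=1$, there are non-Gaussian $\varepsilon$-cycles, driven by conservative forces, with $\Sigma/Q\to1$ as $\varepsilon\to0$. For small $\varepsilon$, their memory potential $-\ln p^{\rm Y}$ is a double well with a barrier of at most $3\ln L$. No family of $\varepsilon$-cycles has a smaller limiting ratio.*

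Consider the probability densities
$$w_\lambda(y)\propto\cosh^2y\;\exp\left(-\tfrac\lambda2\cosh^2y\right).$$
They satisfy $(w_\lambda\tanh')'=-\lambda w_\lambda\tanh$. Equation (17) therefore holds for
$$\pi^{\rm X}(x)\propto w_2(x/\sqrt2),\qquad\pi^{\rm Y}=w_\lambda,\qquad g_\theta=1+e^{-\theta}\tanh(x/\sqrt2)\tanh y .$$
We choose $\lambda=L^{-3}$. The barrier is $\ln(2/\lambda)-1+\lambda/2$, which is at most $3\ln L$ for small $\varepsilon$.

Under $w_\lambda$, the variable $\zeta=\sinh y$ has a density proportional to $\sqrt{1+\zeta^2}\,e^{-\lambda\zeta^2/2}$. Integration by parts gives
$$\lambda\,\mathbb E[\zeta^2]=1+\mathbb E\left[\frac{\zeta^2}{1+\zeta^2}\right]\le2 .$$
Since $y^2$ is a concave function of $\zeta^2$, Jensen's inequality yields
$$\omega\le\lambda\operatorname{arsinh}^2\sqrt{2/\lambda}=o(L^{-2}).$$
The amplification cost in Eq. (20) thus tends to zero.

As $\lambda\to0$, $\tanh y$ converges in distribution to a uniform random sign. Hence $I(\theta)$ converges, uniformly for $\theta\ge\theta_0$, to a positive continuous function $I_*(\theta)$. Equation (20) gives
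$$\frac\Sigma Q\longrightarrow\frac{I_*(\theta_0)}{I_*(\theta_0+s/2)} .$$
Letting $s$ tend to zero sufficiently slowly gives the limit $1$.

Conversely, every process satisfies $(\int j\,dt)^2\le4\Phi\Sigma_{\rm X}$. By Eq. (3), every $\varepsilon$-cycle then has $\Sigma/Q\ge(1-\sqrt\varepsilon)^2$. This proves Result 4.

### D. Housekeeping demon

Linear steady states are known to saturate bounds of this type [5]. For comparison, we compute their cost. Take the Gaussian density of Sec. IV B with constant $\theta$ and $b$, and the thermodynamic force
$$f=\left(-\tfrac12\partial_xi,\;\tfrac12b^2\partial_yi\right).$$
Equation (17) gives $\nabla\cdot(pf)=0$, so the state is stationary and the force is purely housekeeping.

The apparent entropy change rate of X is exactly $-\mathcal I/4$. The total entropy production rate is $(1+b^2)\mathcal I/4$. The dissipation per unit yield is therefore $1+b^2$, which tends to $1$ as $b\to0$.

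## V. Discussion

The Fisher bound of Ref. [4] is the same for the two demons, but the cost of reaching it is different. A Gaussian housekeeping demon attains it at finite cost. A cyclic Gaussian excess demon never attains it, and approaches it only with diverging dissipation per unit yield.

The examples show how far the bound can be improved. For scalar Gaussian cycles with $\Sigma\le RQ$, Result 3 says that the optimal inequality is
$$Q\le\left(1-2^{-(1+o(1))\sqrt R}\right)\Phi\qquad(R\to\infty).$$
Without the Gaussian assumption, Result 4 shows that no factor smaller than one is valid for any $R>1$.

We have not determined the sharp constant in higher dimensions. If the dimensions grow and $\rho_{\max}\to1$ together, our bounds leave a gap between $\ln(1/\varepsilon)$ and $\ln^2(1/\varepsilon)$. We have also shown only that a barrier of order $\ln\ln(1/\varepsilon)$ is sufficient to remove the divergence. It remains open whether the divergence persists for all log-concave states.

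## Appendix A: Hyperbolic normal modes

We use the pseudo-orthogonal analogue of Williamson's normal form [13], and derive the facts that we need. The index $\xi$ is suppressed.

**Construction.** Let $\eta=\operatorname{diag}(-\kappa,1)$, with blocks of sizes $d^{\rm X}$ and $d^{\rm Y}$, and let $H=V\eta$. This matrix is self-adjoint for the inner product $V^{-1}$. By Sylvester's law of inertia, it has $d^{\rm Y}$ positive and $d^{\rm X}$ negative eigenvalues. The two spectral subspaces are orthogonal for both $V^{-1}$ and $\eta$.

The form $\eta$ is positive definite on the positive subspace. That subspace is therefore the range of a matrix
$$P=\begin{pmatrix}Z\\1\end{pmatrix},\qquad C^{-1}:=P^\top\eta P=1-\kappa Z^\top Z>0 .$$
This defines $Z$, smoothly in $(V,\xi)$, and proves the first part of Eq. (9). The negative subspace consists of the vectors $(e,\kappa Z^\top e)$.

Define $\tilde B$ by $HP=P\tilde B$, and set
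$$S=C-1=\kappa CZ^\top Z,\qquad\Psi=\frac12\ln\frac{\det\tilde B}{\det B_0},\qquad\ell=\operatorname{tr}(M^\top Z).$$
The relation $V^{-1}P=\eta P\tilde B^{-1}$ and its lower block give
$$P^\top V^{-1}P=C^{-1}\tilde B^{-1},\qquad\ell=\operatorname{tr}B_0^{-1}-\operatorname{tr}\tilde B^{-1}. \tag{A1}$$
In particular, $\tilde B^{-1}C$ is symmetric and positive definite.

**A bound on $\ell$.** The spectral projector $\Pi=PCP^\top\eta$ is orthogonal for $V^{-1}$, so $\Pi^\top V^{-1}\Pi\le V^{-1}$. The lower diagonal block of this inequality reads $\tilde B^{-1}C\le B_0^{-1}$. Taking the trace against $C^{-1}$ gives
$$\kappa\big\|ZB_0^{-1/2}\big\|^2\le\ell. \tag{A2}$$

**Derivatives.** Differentiate $HP=P\tilde B$ and multiply from the left by $CP^\top\eta$. This shows that $d\tilde B$ equals $CP^\top\eta\,(dH)P$ plus a commutator with $\tilde B$. The commutator does not contribute to traces of functions of $\tilde B$.

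We also have $\tilde B^{-1}CP^\top\eta V=CP^\top$, by the symmetry of $\tilde B^{-1}C$. With $\dot H=(KV+VK)\eta$ and $\partial_\xi H=V\operatorname{diag}(-\kappa,0)$, we obtain
$$\tfrac12d_t\ln\det\tilde B=\operatorname{tr}(CP^\top\eta KP),\qquad\partial_\xi\operatorname{tr}\tilde B^{-1}=\operatorname{tr}(\tilde B^{-1}S). \tag{A3}$$
Equations (A1) and (A3) imply
$$\mu=\operatorname{tr}(\tilde B^{-1}S)=\kappa\big\|ZCP^\top V^{-1/2}\big\|^2\ge0. \tag{A4}$$

**Derivation of Eq. (8).** We have $\frac12d_t\ln\det V=\operatorname{tr}K$, and Eq. (4) gives $\frac12d_t\ln\det A=\operatorname{tr}K_{\rm X}-j$. Hence $\frac12d_t\ln\det B_0=\operatorname{tr}K_{\rm Y}+j$. Combining this with Eq. (A3), we find
$$j+\dot\Psi=\operatorname{tr}(G^\top Z)+\kappa\operatorname{tr}(CZ^\top NP),\qquad N=\begin{pmatrix}-1&Z\end{pmatrix}K .$$
For the first term, write $G=-M/2+(G+M/2)$. By Eqs. (4) and (A2), this term is at most $-\ell/2+\sqrt{\delta\ell/\kappa}$.

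By Eq. (A4), the second term is at most $\sqrt{\kappa\mu}\,\|NV^{1/2}\|$. Since $N$ is the Jacobian of the affine field $Zv^{\rm Y}-v^{\rm X}$,
$$\|NV^{1/2}\|\le\sqrt{\mathbb E|Zv^{\rm Y}|^2}+\sqrt{\mathbb E|v^{\rm X}|^2}.$$
This proves Eq. (8).

## Appendix B: Integration over the variance ratio

It remains to prove $0\le\Psi\le I$ and the integral bound in Eq. (9).

**Eigenvalue branches.** For $s\ge0$, let $A_s=A-\Gamma(B+s)^{-1}\Gamma^\top$. Rellich's theorem states that a real-analytic one-parameter family of symmetric matrices has analytic eigenvalues and orthonormal analytic eigenvectors [14]. Denote those of $A_s$ by $\alpha_k(s)$ and $e_k(s)$, and put $q_k=(B+s)^{-1}\Gamma^\top e_k$. The resolvent identity gives
$$(s'-s)\,q_k(s)\cdot q_l(s')=[\alpha_l(s')-\alpha_k(s)]\;e_k(s)\cdot e_l(s'). \tag{B1}$$
Letting $s'\to s$ shows that $d\alpha_k/ds=|q_k|^2$. It also shows that $q_k\cdot q_l=0$ wherever two different branches have the same eigenvalue.

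Since $A_s$ is concave in $s$, we have $A_s-s\,dA_s/ds\ge A_0>0$. Therefore
$$n_k:=1-\frac{s|q_k|^2}{\alpha_k}>0 .$$
On each branch, $\kappa=s/\alpha_k(s)$ is thus an increasing bijection of $(0,\infty)$, with $d\xi=n_k\,ds/s$.

For a given $\kappa$, evaluate branch $k$ at the corresponding point $s_k$. Direct multiplication shows that $(e_k,\kappa q_k)$ is an eigenvector of $H$ with eigenvalue $-s_k$. Hence $q_k=Z^\top e_k$, and Eq. (B1) gives
$$e_k^\top(1-\kappa ZZ^\top)e_l=n_k\delta_{kl}. \tag{B2}$$
The unit vectors $e_k$ therefore form a basis, not necessarily an orthogonal one. Since $S=\kappa Z^\top(1-\kappa ZZ^\top)^{-1}Z$, it follows that
$$S=\sum_k\frac{\kappa\,q_kq_k^\top}{n_k}. \tag{B3}$$

**Range of $\Psi$.** Computing $|\det H|$ in two ways gives $\kappa^{d^{\rm X}}\det A\det B_0=\det\tilde B\prod_ks_k$. Thus
$$2\Psi=\ln\det A-\sum_k\ln\alpha_k(s_k).$$
Each $\alpha_k$ is nondecreasing, so their product lies between $\det A_0$ and $\det A$. Since $2I=\ln(\det A/\det A_0)$, we obtain $0\le\Psi\le I$.

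**Bound in terms of the correlations.** Equation (B3) and the Woodbury identity give
$$\begin{aligned}\int S\,d\xi&=\int_0^\infty(B+s)^{-1}\Gamma^\top A_s^{-1}\Gamma(B+s)^{-1}ds\\&=\int_0^\infty\left[(B_0+s)^{-1}-(B+s)^{-1}\right]ds=\ln B-\ln B_0 .\end{aligned}$$
We have $B_0\ge(1-\rho_{\max}^2)B$ and $\kappa Z^\top Z\le S$. The operator monotonicity of the logarithm then bounds the integral in Eq. (9) by $-\ln(1-\rho_{\max}^2)$.

**Bound in terms of the dimensions.** Take two points $s<s'$ on the same branch. The function $\alpha_k$ is nondecreasing and $\alpha_k/s$ is decreasing, so
$$0\le\frac{\alpha_k(s')-\alpha_k(s)}{s'-s}\le\frac1{\kappa'} .$$
Equation (B1) then gives
$$\sqrt{\kappa\kappa'}\,|q_k(s)\cdot q_k(s')|\le e^{-|\xi-\xi'|/2}.$$
The right-hand side integrates to $4$ over $\xi'$. By Schur's test, the Gram operator of the vectors $\sqrt\kappa\,q_k$ has norm at most $4$ on every bounded interval of $\xi$. Equivalently,
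$$\int\kappa\,q_kq_k^\top\,d\xi\le4. \tag{B4}$$
If $d^{\rm X}=1$, then $Z^\top Z=q_1q_1^\top$, and this is the required bound.

In general, let $\{e_k^*\}$ be the basis dual to $\{e_k\}$, so that $|e_k^*|\ge1$. Equation (B2) gives
$$\operatorname{tr}(1-\kappa ZZ^\top)=\sum_kn_k|e_k^*|^2\ge\sum_kn_k .$$
Hence $\operatorname{tr}(\kappa Z^\top Z)\le\sum_k\kappa|q_k|^2$. By Eq. (B4), the integral of this trace is at most $4d^{\rm X}d^{\rm Y}$. This completes the proof of Eq. (9).
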